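# The Exact Worst-Case Quality of Angular Sampling for Spherical k-means

Claude

*Autonomous unpublished manuscript*

## Abstract

*Spherical k-means++* (Endo and Miyamoto, 2015) and its Markov chain version (Pratap et al., 2018) sample seeds according to the shifted dissimilarity $\alpha-\langle\mathbf x,\mathbf c\rangle$, with $\alpha\ge 3/2$. Their $O(\log k)$ guarantees concern the shifted cost, and say nothing about the cosine similarity that the seeds achieve. We ask how much similarity is guaranteed when the optimal clustering has average similarity $s$. We answer this exactly, as $k\to\infty$, by an explicit curve $F_\alpha(s)$. The result covers every $\alpha\ge3/2$ and every $s$. For $s\le1/2$ it covers every $\alpha\ge1$, which includes ordinary k-means++ on unit vectors. As a consequence, the approximation ratio at $\alpha=3/2$ tends to about $1.572$, against $1.737$ for uniform seeding. A Markov chain of length $O(\log\frac1\epsilon)$ comes within $O(\epsilon)$ of the curve without any pass over the data.

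**Keywords:** Spherical k-means; Seeding; Cosine similarity; Approximation ratio; Markov chain.

## 1. Introduction

The *Spherical k-means* problem asks for $k$ unit vectors that maximize the average cosine similarity between a data point and its best center. The standard algorithm, SPKM (Dhillon and Modha, 2001), draws $k$ uniform seeds and improves them by Lloyd-type iterations. This paper is about the quality of the seeds.

### 1.1. Initial seeding for the Spherical k-means problem

SPKM++ (Endo and Miyamoto, 2015) uses *angular sampling*: the next seed is drawn with probability proportional to $\alpha$ minus its largest similarity to an earlier seed. The condition $\alpha\ge3/2$ provides a triangle inequality. The choice $\alpha=1$ is k-means++ (Arthur and Vassilvitskii, 2007), which is also used on the sphere (Schubert et al., 2021). SPKM-MCMC (Pratap et al., 2018) simulates each draw by a Markov chain of length $m$.

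The published approximation factor for the shifted cost is $4(\log k+2)$. However, at $\alpha=3/2$ every point costs between $1/2$ and $5/2$. Any set of centers is therefore a $5$-approximation, and one uniform center is a $3$-approximation in expectation. This leaves a basic question open. *How much cosine similarity does angular sampling guarantee, and how much more is that than uniform seeding guarantees?*

### 1.2. Our contribution

Let $\mathrm{Sim}(\mathbf C)$ be the average similarity of the data $\mathcal X$ to its best center in $\mathbf C$, and let $s_k(\mathcal X)$ be its optimum over $k$ centers. Put $\delta=\alpha-1$. For a parameter $y>0$, let

$$A=\delta(1-y)+e^{-y},\qquad B=\delta e^y+1+y .$$

As long as $A\ge0$, define

$$\theta=\frac{y^2}{B},\qquad r_0=1-\sqrt{\frac{A}{B+y^2}},\qquad \mu=\frac{y(\alpha-r_0^2)}{y(\alpha-r_0^2)+A}. \tag{1}$$

The curve $F_\alpha$ is given by

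$$s=\mu+(1-\mu)r_0,\qquad F_\alpha(s)=\mu(1-e^{-y})+(1-\mu)r_0^2, \tag{2}$$

where $y$ is the smallest solution of the first equation.

**Theorem 1** *Suppose that $\alpha\ge3/2$ and $0<s\le1$, or that $1\le\alpha<3/2$ and $0<s\le1/2$. Let $\mathbf C$ be the $k\ge2$ seeds of SPKM++, with $\eta=0$, or of SPKM-MCMC, with $\eta=(4/5)^m$.*

1. *On every $\mathcal X$ with $s_k(\mathcal X)\ge s$,*
$$\mathbb E\big[(F_\alpha(s)-\mathrm{Sim}(\mathbf C))_+\big]=O(\eta+k^{-1/4}).$$
2. *On some $\mathcal X$ with nonnegative coordinates and $s_k(\mathcal X)\ge s$,*
$$\mathbb E[\mathrm{Sim}(\mathbf C)]\le F_\alpha(s)+O(\eta+k^{-1}).$$

*The implied constants are absolute. Both statements remain true if the chain uses uniform proposals.*

**Corollary 2** *For $\alpha\ge3/2$, the worst-case expected approximation ratio of these algorithms for the shifted cost is $2r_0(1+\theta)\pm O(\eta+k^{-1/4})$, where $y$ is chosen so that $r_0=\alpha-\sqrt{\alpha^2-\alpha}$. At $\alpha=3/2$ this constant is $1.572$ to three decimals. The corresponding constant for uniform seeding is $1.737$.*

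**Remark 1** As $s\to0$, $F_\alpha(s)\sim s^2/2$ for every $\alpha$, and the same holds for uniform seeding. On weakly clustered data, adaptive sampling gains nothing to first order in the worst case.

**Remark 2** We have $F_{3/2}(1)\approx0.768$. On $k$ equally repeated orthogonal vectors, SPKM++ misses about $23\%$ of the clusters, whereas k-means++ misses none.

### 1.3. Comparison with results for k-means

After the $5(\ln k+2)$ bound of (Makarychev et al., 2020), (Reddy, 2026) determined the exact ratio of k-means++. It is $2H_{k-1}+2$ for $k\ge19$, where $H_j$ is the harmonic number. (Kaplan and Naori, 2026) obtained the same ratio for metric k-median++. For $\alpha=1$, Reddy's theorem gives $\mathbb E[\mathrm{Sim}]\ge1-(2H_{k-1}+2)(1-s)$, which is negative for all $s\le0.88$. (Shah et al., 2025) analyze a mixture of $D^2$ and uniform sampling, with an additive error that grows linearly in $k$. These bounds become vacuous for fixed $s<1$ and large $k$, which is the regime of Theorem 1.

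We use several earlier ideas. Exponential clocks for k-means++ appear in (Makarychev et al., 2020). The observation that later samples repair a poor first sample is central to (Reddy, 2026). Our hard instance has one diffuse cluster and $k-1$ isolated locations, like those of (Reddy, 2026) and (Kaplan and Naori, 2026). Markov chain seeding is due to (Bachem et al., 2016a,b). Our main work is to show that, for a given $s$, no dataset on the sphere is asymptotically worse than this instance.

**Organization of the paper:** Section 2 fixes notation. Section 3 proves Theorem 1, and Section 4 derives Corollary 2. Section 5 tabulates the curves, and Section 6 concludes.

## 2. Background

Throughout, $\mathcal X$ is a multiset of $n$ unit vectors in $\mathbb R^d$. We write $t_+=\max(t,0)$, and $\operatorname{avg}$ for a uniform average.

### 2.1. Spherical k-means clustering

Let $\mathrm d(\mathbf x,\mathbf C)=\alpha-\max_{\mathbf c\in\mathbf C}\langle\mathbf x,\mathbf c\rangle$. The shifted cost is

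$$\Phi_{\mathbf C}=\sum_{\mathbf x\in\mathcal X}\mathrm d(\mathbf x,\mathbf C)=n\big(\alpha-\mathrm{Sim}(\mathbf C)\big).$$

A cluster $P$ has *mass* $p=|P|/n$, mean $\bar{\mathbf x}$, and *coherence* $r=\|\bar{\mathbf x}\|$. Its best center is the Fisher mean $\bar{\mathbf x}/r$, which has average similarity $r$ to $P$. Hence $s_k(\mathcal X)=\sum_P p\,r$, summed over the optimal clusters. A uniform point of $P$ has expected average similarity $r^2$ to $P$.

### 2.2. SPKM++ and SPKM-MCMC

Both algorithms draw $\mathbf c_1$ uniformly. SPKM++ draws each later seed from $p(\mathbf x|\mathbf C)=\mathrm d(\mathbf x,\mathbf C)/\Phi_{\mathbf C}$. SPKM-MCMC takes the $m$-th state of a Metropolis–Hastings chain with this target. The first state and all proposals are independent draws from

$$q(\mathbf x)=\frac{\mathrm d(\mathbf x,\mathbf c_1)}{2\Phi_{\mathbf c_1}}+\frac1{2n}.$$

## 3. Our results – the worst case of angular sampling

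In this section $(\alpha,s)$ is as in Theorem 1.

**Intuition:** Let seeds arrive in continuous time. A cluster harms the solution if it is badly served at the end, and also if it attracts seeds that other clusters need. The number of seeds it attracts is governed by the time integral of its cost. We bound a weighted sum of these two harms for one cluster, whatever happens in the other clusters. The weight is set by $\theta$, chosen so that a repeated point and a heavy cluster of coherence $r_0$ are extremal at the same time.

### 3.1. Approximating angular sampling

**Definition 3** *A seeding algorithm is $\eta$-accurate if, given any past with $\mathrm{Sim}(\mathbf C)\le s$, it picks each $\mathbf x$ next with probability at least $(1-\eta)p(\mathbf x|\mathbf C)$. Its first seed may be any data point.*

**Lemma 4** *SPKM-MCMC is $(4/5)^m$-accurate, with the proposal $q$ above or with the uniform proposal.*

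**Proof** We use the standard minorization argument (Mengersen and Tweedie, 1996). Put $\xi=(\alpha-s)/(\alpha+1)\ge1/5$. When $\mathrm{Sim}(\mathbf C)\le s$, either proposal satisfies

$$q(\mathbf x)\ge\frac{\mathrm d(\mathbf x,\mathbf c_1)}{(\alpha+1)n}\ge\xi\,p(\mathbf x|\mathbf C).$$

A move from $\mathbf x$ to $\mathbf x'$ therefore has probability at least $\min\{q(\mathbf x'),\,p(\mathbf x')q(\mathbf x)/p(\mathbf x)\}\ge\xi p(\mathbf x')$. Since $p$ is stationary, induction shows that the law of the $m$-th state is at least $(1-(1-\xi)^m)p$. ■

### 3.2. Properties of the curve

While $A\ge0$, the value $r_0$ increases with $y$, starting from $0$. Call $y>0$ *admissible* if $A\ge0$ and, in the case $\alpha<3/2$, also $(1-r_0)^2\ge1/2$. Define

$$\psi(Y)=Ye^{-Y}+\theta(1-e^{-Y}),\qquad \ell_y(s)=(1+\theta)(2r_0s-r_0^2)-\alpha\theta .$$

Note that $\ell_y(s)\le(1+\theta)s^2-\alpha\theta\le s$. Substituting (1) gives

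$$1+\theta-y=\frac{e^yA}{B},\qquad \psi'(y)=(1+\theta)(1-r_0)^2,\qquad \psi(y)-y\psi'(y)=\alpha\theta. \tag{3}$$

With $h=\alpha-\mu-(1-\mu)r_0^2$, the definition of $\mu$ is equivalent to

$$hy=\mu(\delta+e^{-y}). \tag{4}$$

**Lemma 5** *Every admissible $y$ satisfies $y<3/2$ and $\alpha\theta\le9/4$, and also $\theta<1/2$ if $\alpha\ge3/2$. The parameter $y$ in (2) exists and is admissible, and for it $F_\alpha(s)=\ell_y(s)$.*

**Proof** The quantity $\mu+(1-\mu)r_0$ is continuous and tends to $0$ with $y$.

Let $\alpha\ge3/2$. Then $A$ vanishes at some $y^*\in(1,3/2)$, where $\mu=1$. So every $s\le1$ is attained. Also $\theta$ increases on $(0,2)$, and it equals $y^*-1<1/2$ at $y^*$ by (3).

Let $\alpha<3/2$. The expression $2A-B-y^2$ is linear in $\delta$. It is positive at $y=0.324$ for $\delta\in\{0,1/2\}$, and negative at $y=1$. So the largest admissible $y$ lies in $[0.324,1]$. There $r_0=1-1/\sqrt2$, and

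$$\frac{\mu}{1-\mu}=\frac{2y\delta+(2\sqrt2-1)y}{\delta e^y+1+y+y^2}\ge\sqrt2-1 .$$

The inequality holds because $2y-(\sqrt2-1)e^y$ and $(2\sqrt2-1)y-(\sqrt2-1)(1+y+y^2)$ are concave and are positive at both ends of $[0.324,1]$. Thus $(1-\mu)(1-r_0)\le1/2$, and every $s\le1/2$ is attained.

In both cases $\alpha\theta\le y^2$, since $B\ge\alpha$. Finally, (2) gives

$$F_\alpha(s)=\alpha-h-\mu e^{-y},\qquad \ell_y(s)=\alpha-h-\theta h-\mu(1+\theta)(1-r_0)^2 .$$

These are equal by (3) and (4). ■

Fix an admissible $y$ from now on.

**Lemma 6** *For all $Y>0$ and $r\in[0,1]$, $\;r^2\psi(Y)\le\alpha\theta+(1+\theta)Y(r-r_0)^2$.*

**Proof** The function $\psi$ is concave and increasing on $[0,1+\theta]$, and decreasing afterwards. As $y\le1+\theta$, it lies below its tangent at $y$. By (3), this is the case $r=1$.

For general $r$, put $a(Y)=1-\psi(Y)/((1+\theta)Y)\in(0,1)$, so that $a(0+)=0$. The claim reads

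$$(1+\theta)Y\,\big[2r_0r-r_0^2-a(Y)r^2\big]\le\alpha\theta. \tag{5}$$

If $a(Y)\le r_0$, the bracket is largest at $r=1$, and we are done. Otherwise the left side is at most

$$(1+\theta)Yr_0^2\Big(\frac1{a(Y)}-1\Big)=r_0^2\Big(\frac1{\psi(Y)}-\frac1{(1+\theta)Y}\Big)^{-1}. \tag{6}$$

This is nonincreasing in $Y$ provided that $\psi^2\ge(1+\theta)Y^2\psi'$. That is clear for $Y\ge1+\theta$. For smaller $Y$ we have $\psi/Y\ge e^{-Y/2}(1+\theta-Y/2)$, and so

$$(\psi/Y)^2\ge(1+\theta)(1+\theta-Y)e^{-Y}=(1+\theta)\psi'.$$

Now take $Y'<Y$ with $a(Y')=r_0$. At $Y'$, expression (6) equals the left side of (5) with $r=1$, which is at most $\alpha\theta$. ■

### 3.3. Analysis of a single cluster

Fix a cluster $P$ with coherence $r$. All averages in this subsection are over $P$. Put

$$\beta=r(1-r),\qquad L=2r_0r-r_0^2=r^2-(r-r_0)^2 .$$

For the current seeds, let $f(\mathbf x)=(\max_{\mathbf c}\langle\mathbf x,\mathbf c\rangle)_+$ and $S=\operatorname{avg}f$. A new seed $\mathbf x$ raises $S$ by $g(\mathbf x)=\operatorname{avg}_{\mathbf x'}(\langle\mathbf x,\mathbf x'\rangle-f(\mathbf x'))_+$. Let $\Gamma=\operatorname{avg}[(\alpha-f)g]$.

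**Lemma 7** *The following bounds hold.*

- *(a) $\Gamma\ge(\alpha-S)(r^2-S)-\beta S$.*
- *(b) $\Gamma\ge\delta(r^2-S)$.*
- *(c) $\Gamma\ge\frac12(\min\{r^2,r/2\}-S)$.*

**Proof** We have $g\ge0$ and $g(\mathbf x)\ge\langle\mathbf x,\bar{\mathbf x}\rangle-S$. With $\alpha-f\ge\delta$, this gives (b). With $f\ge0$ and $\langle\mathbf x,\bar{\mathbf x}\rangle\le r$, it gives $\Gamma\ge\alpha(r^2-S)-S(r-S)$, which is (a).

For (c), let $c=\min\{1,1/(2r)\}$, $t=cr\le1/2$ and $Q=\{f\le t\}$. Put $\mathbf v=\operatorname{avg}[\mathbf 1_Q\mathbf x]$ and $S_Q=\operatorname{avg}[\mathbf 1_Qf]$. Since $f\ge0$ and $c\le1$,

$$g(\mathbf x)\ge\tilde g(\mathbf x):=c\langle\mathbf x,\mathbf v\rangle-S_Q .$$

If $\|\mathbf v\|\ge r$, then $\Gamma\ge(\alpha-t)\operatorname{avg}[\mathbf 1_Q\tilde g]\ge(\alpha-t)(tr-S)$.

If $\|\mathbf v\|<r$, then $\tilde g\le t\le\alpha-t$. Put $E=\operatorname{avg}(f-t)_+$. Outside $Q$ we have $c\langle\bar{\mathbf x},\mathbf x\rangle-f\le-(f-t)$, so

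$$\operatorname{avg}\tilde g=\operatorname{avg}\big[\mathbf 1_Q(c\langle\bar{\mathbf x},\mathbf x\rangle-f)\big]\ge tr-S+E .$$

Using $\alpha-f\ge\alpha-t-(f-t)_+\ge0$, we get

$$\Gamma\ge(\alpha-t)(tr-S+E)-tE\ge(\alpha-t)(tr-S).$$

In both cases (c) follows, since $\Gamma\ge0$ and $\alpha-t\ge1/2$. ■

Now let seeds arrive in continuous time $u$, at a bounded total rate. Some arrivals are *regular for $P$*: each $\mathbf x\in P$ arrives in this way at rate $(\alpha-f(\mathbf x))/|P|$. The other arrivals are arbitrary and may depend on the past. Let $S_u$ be the value of $S$ at time $u$.

The algorithm stops at a random time, so bounds in expectation will not suffice. Write $X\preceq b$ if $X\le b+M$, where $\mathbb E M^2=O(1)$ and $M$ is the terminal value of a martingale obtained by compensating jumps at the regular arrivals of $P$. By Minkowski's inequality, this relation is preserved under nonnegative combinations and integrals of bounded total weight.

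**Lemma 8** *Let $z>0$ and $0\le\omega\le\theta/z$, and put $G(v)=e^{-\delta v}+\omega\int_0^ve^{-\delta t}dt$. Let $V(v,\sigma)$ be defined on $[0,z]\times[0,r^2]$, with $0\le V=O(1)$. Suppose that $V$ is Lipschitz in $v$ and nonincreasing in $\sigma$, that $V(0,\sigma)\ge r^2-\sigma$, and that for each $\sigma$ and almost every $v$,*

$$\partial_vV\ge\omega(r^2-\sigma)-(\alpha-\sigma)V+\beta\sigma G(v). \tag{7}$$

*Then $\;r^2-S_z+\omega\int_0^z(r^2-S_u)\,du\preceq V(z,0)$.*

**Proof** Call $P$ *fresh* until it has a regular arrival or $S$ exceeds $r^2$. Define

$$Z_u=\omega\int_0^u(r^2-S_t)\,dt+\begin{cases}V(z-u,S_u)&\text{if $P$ is fresh,}\\ G(z-u)(r^2-S_u)&\text{otherwise.}\end{cases}$$

Then $Z_0\le V(z,0)$, and $Z_z$ is at least the quantity to be bounded. Non-regular arrivals can only raise $S$, so they never increase $Z$.

Consider the drift due to time and regular arrivals. While $P$ is fresh, it is

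$$\omega(r^2-S)-\partial_vV-(\alpha-S)V+G\,[(\alpha-S)(r^2-S)-\Gamma],$$

which is nonpositive by Lemma 7(a) and (7). Afterwards, since $G'=\omega-\delta G$, it is $G\,[\delta(r^2-S)-\Gamma]$, which is nonpositive by Lemma 7(b).

Hence $Z_z\le Z_0+M$, where $M$ is the compensated sum of the jumps of $Z$ at regular arrivals. At most one such jump starts from a fresh state, and it has size $O(1)$. Each other jump has size $G=O(1)$ times an increment of $S$, and these increments total at most $1$. So $\mathbb EM^2=O(1)$. ■

**Lemma 9** *For $0\le u\le1$, $\;r^2-S_u\preceq r^2e^{-\alpha u}$.*

**Proof** Apply Lemma 8 with $z=u$, $\omega=0$ and

$$V=e^{-\alpha v}\big(r^2-\sigma b(v)\big),\qquad b(v)=1-r^2v-\beta(e^v-1).$$

On $[0,1]$ we have $1\ge b(v)\ge(1-r)(1+r-(e-1)r)\ge0$. Also $\partial_vV=-\alpha V+\sigma r^2e^{-\alpha v}+\beta\sigma e^{-\delta v}$. This gives (7), because $r^2e^{-\alpha v}\ge V$. ■

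The next lemma is the main step.

**Lemma 10** *For every $z>0$,*

$$L-S_z+\frac\theta z\int_0^z(L-S_u)\,du\preceq\frac\theta z .$$

**Proof** By Lemma 6, it is enough to find $Y\le\alpha z$ with

$$r^2-S_z+\frac\theta z\int_0^z(r^2-S_u)\,du\preceq\frac{r^2\psi(Y)}{\alpha z}. \tag{8}$$

We do this in the first two cases, and argue directly in the third.

**Case 1: $z\le1$.** Lemma 9 and integration give (8) with $Y=\alpha z$.

**Case 2: $z>1$ and $\alpha\ge3/2$.** Take $Y=1+\theta\le\alpha z$, so that $\psi(Y)=\theta+e^{-1-\theta}$. Put $\omega=\theta/z$, $\chi=1-r^2/\alpha$ and $\gamma=\beta/\chi$. A discriminant computation shows that

$$\gamma\le\frac{r(1-r)}{1-2r^2/3}\le0.32<\delta .$$

Let $b=(\beta-\omega\chi)_+$, and let $w(v,\sigma)$ solve

$$\partial_vw=-(\alpha-\sigma)w+\sigma be^{-\delta v},\qquad w(0,\sigma)=(r^2-\sigma-\omega r^2/\alpha)_+ .$$

Set $W(v,\sigma)=\max_{\sigma\le\sigma'\le r^2}w(v,\sigma')$ and $V=\omega r^2/\alpha+W$.

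Of the hypotheses of Lemma 8, only (7) needs checking. Since $\beta/\delta\le\chi$, its right side is

$$-(\alpha-\sigma)W+\sigma(\beta G-\omega\chi)\le-(\alpha-\sigma)W+\sigma be^{-\delta v}.$$

Wherever $W$ is differentiable in $v$, its derivative is $-(\alpha-\sigma')W+\sigma'be^{-\delta v}$ for a maximizer $\sigma'\ge\sigma$. So (7) holds. To obtain (8), it remains to show that

$$z\,w(z,\sigma)\le\frac{r^2}{\alpha}e^{-1-\theta}\qquad(0\le\sigma\le r^2). \tag{9}$$

Put $D=1-\sigma$ and

$$c=\frac{r^2-\sigma}{\alpha-\sigma}=\frac{r^2}\alpha-\frac{\chi\sigma}{\alpha-\sigma}.$$

Solving for $w$ gives

$$z\,w(z,\sigma)=\Big(z(r^2-\sigma)-\frac{\theta r^2}\alpha\Big)_+e^{-(\alpha-\sigma)z}+\chi\sigma(\gamma z-\theta)_+\,e^{-\delta z}\,\frac{1-e^{-Dz}}D .$$

We use $t_+\le e^{t-1}$ on both terms. Since $c\le r^2/\alpha$, the first term is at most $ce^{-1-\theta}$.

The second term vanishes if $r=1$, so assume $r<1$. Since $(\gamma z-\theta)_+\le\frac{\gamma}{0.32}e^{0.32z-\theta-1}$, it is at most $\frac{\chi\sigma}{\alpha-\sigma}e^{-1-\theta}R$, where

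$$R=\frac{\gamma(\delta+D)}{0.32\sqrt D}\cdot\frac{1-e^{-Dz}}{\sqrt D}\cdot e^{-(\delta-0.32)z}.$$

So (9) follows once $R\le1$. We bound the first two factors.

- The first factor is convex in $\sqrt D$, and $D\in[1-r^2,1]$. At $D=1$ it is $\alpha\gamma/0.32\le\alpha$. At $D=1-r^2$ it is $\frac{\alpha}{0.32}\,r\sqrt{\frac{1-r}{1+r}}$. This is also at most $\alpha$, because $r\sqrt{(1-r)/(1+r)}$ is largest at $r=(\sqrt5-1)/2$, where it is below $0.301$.
- The second factor is at most $0.64\sqrt z$. Indeed, $(1-e^{-t})/\sqrt t$ is largest where $e^t=1+2t$. There $t>1.25$, and the value is $2\sqrt t/(1+2t)<0.64$.

For $z\ge1$, the product $\alpha e^{-\delta z}$ decreases in $\alpha$. Therefore

$$R\le0.96\sqrt z\,e^{-0.18z}\le\frac{0.96}{\sqrt{0.36\,e}}<1 .$$

**Case 3: $z>1$ and $\alpha<3/2$.** Admissibility gives $L\le r/2$ at $r=0$ and $r=1$, and hence for all $r$ by linearity. Also $L\le r^2$. Lemma 7(c) then gives $\Gamma\ge(L-S)/2$.

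Fix $u\ge1$. The process $e^{-(u-t)/2}(L-S_t)$, $1\le t\le u$, thus has nonpositive drift, and its jumps total at most $1$. As in Lemma 8, and using Lemma 9 at time $1$, we obtain

$$L-S_u\preceq e^{-(u-1)/2}\Delta,\qquad\text{where}\quad \Delta=\frac{r_0^2}{e^\alpha-1}\ge L-r^2(1-e^{-\alpha}).$$

Lemma 9 also gives $\int_0^1(L-S_u)\,du\preceq L-r^2/e\le(e-1)r_0^2$. Since $ze^{-(z-1)/2}\le2/\sqrt e$, it suffices to prove

$$\frac2{\sqrt e}\Delta+\theta\big((e-1)r_0^2+2\Delta\big)\le\theta. \tag{10}$$

Apply Lemma 6 with $r=1$ and $Y=-\ln(1-r_0)\ge2r_0/(2-r_0)$. Rearranging, and using $r_0\le1-1/\sqrt2$, gives

$$\frac{r_0^2}\theta\le\delta\,\frac{1-r_0/2}{1-r_0}+1+\frac{r_0}2-r_0^2\le\frac{17}{16}\Big(1+\frac32\delta\Big).$$

As $e^\alpha-1\ge(e-1)(1+\frac32\delta)$, the first term of (10) is at most $\frac{17\theta}{8\sqrt e(e-1)}<0.751\,\theta$. The second is at most $\theta\big(e-1+\frac2{e-1}\big)r_0^2<0.248\,\theta$. This proves (10). ■

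### 3.4. From one cluster to the whole dataset

**Lemma 11** *If $s_k(\mathcal X)\ge s$, then for every admissible $y$ the $k$ seeds of an $\eta$-accurate algorithm satisfy*

$$\mathbb E\big[(\ell_y(s)-\mathrm{Sim}(\mathbf C))_+\big]=O(\eta+k^{-1/4}).$$

**Proof** We may assume $\eta\le1/2$ and $k\ge4$. Write $\ell=\ell_y(s)$. Once $\mathrm{Sim}$ exceeds $s$, or $k$ seeds have been drawn, continue with exact angular sampling. Since $\ell\le s$, this does not change the quantity to be bounded.

Place the first seed at time $0$, and let the next one arrive at rate

$$\lambda=\frac{\alpha-\mathrm{Sim}}{1-\eta}\le4\alpha .$$

Let $N_t$ count the seeds, and let $\tau$ be the arrival time of the $k$-th. If the cost vanishes earlier, put $\tau=\infty$. Write $\mathrm{Sim}=\bar S-\nu$, where $\bar S=\operatorname{avg}_{\mathcal X}f$. The term $\nu\ge0$ accounts for negative similarities, and it is nonincreasing.

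*Negative similarities.* Among the first $k$ seeds, consider those whose largest similarity to the earlier seeds is negative. Let these similarities be $-a_1,\dots,-a_J$, in order of arrival. The squared norm of the sum of these seeds is at most $J-2\sum_i(i-1)a_i$. Hence $\sum_i(i-1)a_i\le k/2$, and since $a_i\le1$, we get $\sum_ia_i=O(\sqrt k)$. Every point of negative similarity arrives at rate at least $\alpha/n$. So $I=\int_0^\tau\nu_t\,dt$ satisfies $\alpha\,\mathbb EI=O(\sqrt k)$.

*Summing over clusters.* Each $\mathbf x$ arrives at rate at least $(\alpha-f(\mathbf x))/n$. Use independent coins to mark arrivals as regular at exactly this rate. Replace each optimal cluster of mass $p$ by $\lceil pk^{3/4}\rceil$ identical copies that share its mass equally, and assign each of its regular arrivals to a uniform copy. There are now $K\le k+k^{3/4}$ clusters, each of mass at most $k^{-3/4}$.

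A cluster of mass $p$ follows the model of Section 3.3 in the time scale $u=pt$. For a fixed $T$, apply Lemma 10 with $z=pT$, multiply by $p$, and sum:

$$(1+\theta)(2r_0s-r_0^2)-\bar S_T-\frac\theta T\int_0^T\bar S_t\,dt\le\frac{\theta K}T+M_T .$$

The martingales of different clusters have no common jumps, so they are orthogonal. Thus $\mathbb EM_T^2=O(\sum p^2)=O(k^{-3/4})$.

Write $N_t=1+\int_0^t\lambda+M'_t$, where $M'$ is a martingale. Since $\lambda\le\alpha-\bar S+\nu+4\alpha\eta$, we obtain

$$\ell-\bar S_T\le M_T+4\alpha\theta\eta+\frac\theta T\Big(K+1-N_T+M'_T+\int_0^T\nu_t\,dt\Big). \tag{11}$$

*The random stopping time.* Put $T_0=k/(8\alpha)$, $T_1=3k/\alpha$ and $M^*=\sup_{t\le T_1}|M'_t|$. Doob's inequality gives $\mathbb EM^*=O(\sqrt k)$.

If $\tau<T_0$, then $M^*\ge k/4$, and so $\ell-\mathrm{Sim}(\mathbf C)\le2\le8M^*/k$.

If $\tau\ge T_0$, the final value of $\nu$ is at most $I/T_0$, which has expectation $O(k^{-1/2})$. It remains to bound $\ell-\bar S_\tau$ on this event.

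- Suppose $\tau>T_1$. Then $T_1(\alpha-\bar S_{T_1})\le k+M^*$, so $\bar S_{T_1}\ge\frac{2\alpha}3\big(1-\frac{M^*}{2k}\big)$. Since $\ell\le s\le\min\{1,2\alpha/3\}$ and $\bar S\ge0$, we get $\ell-\bar S_\tau\le M^*/k$.
- Suppose $\tau\le T_1$. Cut $[T_0,T_1]$ into $\lceil k^{1/4}\rceil$ equal intervals, and let $T$ be the last grid point with $T\le\tau$. Then $k-N_T\le12k^{3/4}+2M^*$ and $\theta/T\le18/k$. By (11),
$$\ell-\bar S_\tau\le\max_{T\text{ in the grid}}|M_T|+9\eta+O\Big(k^{-1/4}+\frac{M^*+I}k\Big).$$

The expected maximum is at most $(\sum_T\mathbb EM_T^2)^{1/2}=O(k^{-1/4})$. Adding the bounds for all cases and taking expectations proves the lemma. ■

### 3.5. A matching dataset

**Lemma 12** *There is a dataset with nonnegative coordinates and $s_k(\mathcal X)\ge s$ on which every $\eta$-accurate algorithm has $\mathbb E[\mathrm{Sim}(\mathbf C)]\le F_\alpha(s)+O(\eta+1/k)$.*

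**Proof** Take $y$ from (2), and distinct standard basis vectors $\mathbf e_0,\dots,\mathbf e_{k-1},\mathbf u_1,\dots,\mathbf u_N$. The dataset has two parts.

- The *spikes* $\mathbf e_1,\dots,\mathbf e_{k-1}$ are repeated points, each of mass $\mu/(k-1)$.
- The *cloud* consists of the points $r_0\mathbf e_0+\sqrt{1-r_0^2}\,\mathbf u_i$, each of mass $(1-\mu)/N$.

We take $N$ very large. If necessary we also increase $\mu$ to a nearby rational number, which changes the estimates below by arbitrarily little. The centers $\mathbf e_0,\dots,\mathbf e_{k-1}$ achieve similarity at least $s$.

Let $U_j$ be the fraction of spikes missed by the first $j\le k$ seeds. These seeds have

$$\mathrm{Sim}\le\mu(1-U_j)+(1-\mu)(r_0^2+k/N)\le s. \tag{12}$$

So the next seed is a new spike with probability at most $\varphi(U_j)+\eta+O(1/k)$, where

$$\varphi(U)=\frac{\alpha\mu U}{h+\mu U}.$$

This function is concave, and $0\le\varphi'\le\alpha/(\alpha-s)\le3$. Jensen's inequality gives

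$$\mathbb EU_{j+1}\ge\mathbb EU_j-\frac{\varphi(\mathbb EU_j)+\eta+O(1/k)}{k-1},\qquad U_1\ge1-\frac1{k-1}.$$

By the discrete Grönwall inequality, $\mathbb EU_k\ge u(1)-O(\eta+1/k)$, where $u'=-\varphi(u)$ and $u(0)=1$. Integration gives $\frac h\mu\ln\frac1u+1-u=\alpha t$, so $u(1)=e^{-y}$ by (4). Now take expectations in (12). ■

**Putting it all together – Proof of Theorem 1:** SPKM++ is $0$-accurate, and Lemma 4 covers both Markov chains. Part 1 follows from Lemmas 5 and 11. Part 2 is Lemma 12. ■

## 4. Applications of the results

### 4.1. Uniform seeding

Independent uniform seeds are $\frac2{\alpha+1}$-accurate for every $\alpha\ge3/2$. The constants in Lemma 11 are absolute, so we may fix $y\in(0,1]$ and let $\alpha\to\infty$. Then

$$\theta\to0,\qquad\alpha\theta\to y^2e^{-y},\qquad\mu\to y,\qquad r_0\to1-\sqrt{(1-y)e^{-y}} .$$

With these limiting values, uniform seeding guarantees similarity

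$$2r_0s-r_0^2-y^2e^{-y}-O(k^{-1/4}). \tag{13}$$

On the dataset of Lemma 12, built with the same limiting values, each spike is missed with probability $e^{-y}+O(1/k)$. The identity $F_\alpha(s)=\ell_y(s)$ passes to the limit. So the exact curve $F_\infty$ of uniform seeding is again given by (2).

### 4.2. The approximation ratio

**Proof of Corollary 2** The stated $r_0$ lies in $(0,1)$, so it comes from an admissible $y$. It satisfies $\alpha+r_0^2=2\alpha r_0$. Hence, for every $s$,

$$\alpha-\ell_y(s)=2r_0(1+\theta)(\alpha-s).$$

Since $\alpha-s\ge1/2$, Lemma 11 with $s=s_k(\mathcal X)$ gives the upper bound. The dataset of Lemma 12, built from this $y$, gives the lower bound. At $\alpha=3/2$ we have $r_0=(3-\sqrt3)/2$, $y\approx0.8507$ and $\theta\approx0.2395$, so the ratio is about $1.5717$.

For uniform seeding, use (13) with $y\approx0.9549$, which solves $\frac32+r_0^2+y^2e^{-y}=3r_0$. The same argument gives the ratio $2r_0\approx1.7366$. ■

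### 4.3. Seeding without a pass over the data

(Pratap et al., 2018) use one pass and a chain of length $1+\frac4\epsilon\log\frac{4k}\epsilon$. By Theorem 1, uniform proposals and $m=\lceil5\ln\frac1\epsilon\rceil$ already match the worst case of exact angular sampling, up to $O(\epsilon+k^{-1/4})$. Given random access to the normalized data, the seeding time falls from $O(nd+\frac1\epsilon k^2d\log\frac k\epsilon)$ to $O(k^2d\log\frac1\epsilon)$.

## 5. Numerical values

Table 1 evaluates formula (2). It is not the result of an experiment.

**Table 1:** Worst-case similarity of the seeds as $k\to\infty$. Dashes mark cases outside Theorem 1.

| Optimal similarity $s$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|
| k-means++ ($\alpha=1$) | 0.0327 | 0.1423 | – | – |
| SPKM++ ($\alpha=3/2$) | 0.0326 | 0.1396 | 0.3504 | 0.7685 |
| Uniform seeding | 0.0323 | 0.1349 | 0.3210 | 0.6321 |

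**Insight:** In the worst case, angular sampling helps mainly when the data is tightly clustered. At $s=1/2$, even k-means++ guarantees less than $6\%$ more similarity than uniform seeding.

## 6. Concluding Remarks

We determined the limiting worst-case similarity of angular sampling over the whole range $\alpha\ge3/2$ for which it was proposed, and for all $\alpha\ge1$ when $s\le1/2$. The guarantee persists under Lloyd-type iterations, but its tightness is proved only for the seeds. We did not optimize the error term $k^{-1/4}$. The exact worst case for a fixed $k$ remains open, as does the range $1\le\alpha<3/2$, $s>1/2$.
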